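# Asymptotic sampling error distribution for the ensemble Kalman filter update step with non-Gaussian forecasts satisfying a Poincaré inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** The distribution of the sampling error of one ensemble Kalman filter (EnKF) update is known exactly when the forecast is Gaussian and the measurement errors are negligible. Forecasts produced by a reservoir simulator are not Gaussian. We derive the asymptotic distribution of the error for non-Gaussian forecasts as the number $N_d$ of measurements grows. We assume independent ensemble members, measurement errors that are negligible or enter the gain through their samples, and a Poincaré inequality for the whitened forecast with constant at most a small power of $N_d$. This includes all log-concave forecasts. The approximation is uniform in the state dimension, the innovation and the ensemble size $N_e>N_d$. Each linear functional of the error is approximately a scaled noncentral Student variable with $N_e-N_d$ degrees of freedom. Its scale mixes the covariance of the Gaussian theory and the classical sandwich covariance, with weights $N_d/N_e$ and $1-N_d/N_e$, and its bias is an explicit moment of the forecast. The distribution of the Euclidean norm follows. Both non-Gaussian corrections are negligible for most innovations, but an example shows that neither can be dropped in general.

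## 1 Introduction

Reservoir production is predicted with simulators whose parameters are poorly known. The ensemble Kalman filter [6] conditions these parameters on data by a linear update, whose gain is estimated from a sample of simulations. Simulations are expensive, so the sample is often not much larger than the data set, and the estimated gain is unreliable. One would like to know the distribution of the resulting error.

Let $\theta\in\mathbb R^M$ be the extended state, and let $H$ select its first $N_d$ entries, which are the predicted measurements. The forecast has mean $\theta^f$ and covariance

$$C=\begin{pmatrix}C_H&C_1^T\\ C_1&C_2\end{pmatrix},\qquad C_H>0,\qquad C_{2,2}=C_2-C_1C_H^{-1}C_1^T .$$

An infinite ensemble gives the gain $K=CH^TC_H^{-1}$. An ensemble of $N_e$ independent members gives $\tilde K$, in which $C$ is replaced by the sample covariance. Measurement errors are either negligible or added to the predictions of each member, as in Section 4.2. For a fixed innovation $\delta$, the sampling error is

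$$\mathcal E=(\tilde K-K)\delta . \tag{1}$$

Its first $N_d$ entries vanish, and we omit them. We put $\mathcal E=0$ if $\tilde K$ is undefined. Since Eq. 1 is linear in $\delta$, we normalize $\delta^TC_H^{-1}\delta=1$. We write $\nu=N_e-N_d$.

Kovalenko, Mannseth and Nævdal [10] found the distribution of the Euclidean norm $|\mathcal E|$ for a Gaussian forecast. Their Wishart computation shows that $\mathcal E$ is distributed as

$$\mathcal E^G=C_{2,2}^{1/2}\xi/\chi_\nu , \tag{2}$$

where $\xi$ is standard normal and $\chi_\nu^2$ is an independent chi-square variable. (They print $\nu+1$ degrees of freedom. Their Eq. 23, applied to a Wishart matrix with $N_e-1$ degrees of freedom, gives $\nu$.) They regard the Gaussian setting as a best case and ask for the extension to a real reservoir.

Later theory for the EnKF includes convergence as $N_e\to\infty$ [11], upper bounds in terms of an effective dimension [1], and central limit theorems for linear Gaussian models [5]. Without normality, Eq. 1 is the error of a least squares fit whose residual may depend on the regressors in any way. For fixed $N_d$ it is asymptotically normal with the sandwich covariance [16]. After a bias correction this persists for $N_d=o(N_e^{2/3})$ [3].

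For $N_d$ proportional to $N_e$, central limit theorems for bilinear forms of the resolvent are known when the members are linear images of vectors with independent entries [2, 12]. For more general dependence, Fan et al. [7] bound the size of these fluctuations under concentration and cumulant conditions. For nearly square matrices with independent entries, Tao and Vu [15] prove universality of the smallest singular values. None of these results gives the distribution of Eq. 1 for a general non-Gaussian forecast with $N_e$ comparable to $N_d$.

We find this distribution. Let $y=C_H^{-1/2}H(\theta-\theta^f)$ be the whitened prediction, and let $r$ consist of the last $M-N_d$ entries of $(I-KH)(\theta-\theta^f)$. Then $\mathrm E\,ry^T=0$ and $\mathrm E\,rr^T=C_{2,2}$. Our only assumption on the forecast is the following.

**Assumption (P)** There is $L\ge1$ such that, for every $u$ with $u^TC_{2,2}u=1$ and every $C^1$ function $f$,

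$$\operatorname{Var}f(y,u^Tr)\le L\,\mathrm E|\nabla f(y,u^Tr)|^2 .$$

With $\hat\delta=C_H^{-1/2}\delta$, define

$$\mathcal E^\circ=\frac{b_\delta+C_\delta^{1/2}\xi}{\chi_\nu}, \tag{3}$$

$$C_\delta=\frac{N_d}{N_e}\,C_{2,2}+\Big(1-\frac{N_d}{N_e}\Big)\mathrm E\big[(\hat\delta^Ty)^2rr^T\big],\qquad b_\delta=-\frac{\sqrt\nu}{N_e}\,\mathrm E\big[(\hat\delta^Ty)\,|y|^2\,r\big]. \tag{4}$$

Theorems 1 and 2 show that the linear functionals and the Euclidean norm of $\mathcal E$ are asymptotically distributed as those of $\mathcal E^\circ$, when $N_d\to\infty$ and $L$ is at most a small power of $N_d$. This holds for every $\delta$, every $M$ and every $N_e>N_d$. For a Gaussian forecast, Eq. 3 reduces to Eq. 2.

There are two arguments. For small $\nu$, we reduce the update to a much smaller one by the sampling and projection device of [15]. There the reduced matrix is nearly Gaussian because the entries are independent. Here we show that the successive projections make it so. For larger $\nu$, we start from a very large ensemble and remove one member at a time.

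Section 2 collects the properties of random matrices that we need, and Section 3 derives the distribution. Section 4 gives examples, and Section 5 concludes.

## 2 Some properties of random matrices

In this section $x\in\mathbb R^D$ satisfies $\mathrm E\,xx^T=I$ and $\operatorname{Var}f(x)\le L\,\mathrm E|\nabla f(x)|^2$. Its mean $\mu$ need not vanish, but $|\mu|\le1$. Let $x_1,x_2,\dots$ be independent copies, $X_l=(x_1,\dots,x_l)$ and $S_l=X_lX_l^T$, where $l\le D^{30}$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

The letter $c$ denotes absolute constants, and $A\lesssim B$ means $A\le cB$. *With high probability* means outside an event of probability $D^{-b}$, where the absolute constant $b$ is as large as needed. We use polynomially many such events, so they may be assumed to hold together. We write $A\prec B$, or $A=O_\prec(B)$, if $|A|\le c(L\log D)^cB$ with high probability. We fix $\omega=c(L\log D)^c$ with $c$ sufficiently large; in particular $\omega\ge L^2$.

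For centered $f$, the Poincaré inequality applied to $|f|^{p/2}$ gives $\|f\|_p^2\le\|f\|_{p/2}^2+Lp^2\|\nabla f\|_p^2/4$. Iteration gives the standard bound $\|f\|_p\lesssim p\sqrt L\|\nabla f\|_p$. Hence, for a vector $a$, a symmetric matrix $A$ and $p\ge2$,

$$\|a^Tx\|_p\lesssim p\sqrt L|a|,\qquad \|x^TAx-\operatorname{tr}A\|_p\lesssim p^2L\|A\|_F,\qquad \operatorname{Var}(x^TAx)\le4L\|A\|_F^2. \tag{5}$$

Taking $p=c\log D$, we get $a^Tx\prec|a|$ and $x^TAx-\operatorname{tr}A\prec\|A\|_F$.

We first show that all members have comparable leverage. For $\eta>0$ put $\Lambda(\eta)=\eta(X_l^TX_l+\eta)^{-1}$ and $\phi(\eta)=\eta\operatorname{tr}(S_l+\eta)^{-1}$.

**Lemma 1** *Let $l>D$. With high probability, every $\eta$ with $\phi(\eta)\ge\omega$ satisfies*

$$\max_i\Lambda_{ii}\le\frac{4(l-D+\phi)}{l},\qquad \phi\le\frac{2l\eta}{l-D}.$$

*Proof* We have $\Lambda_{ii}=\eta/(\eta+x_i^TA_ix_i)$, where $A_i=\eta(S_l-x_ix_i^T+\eta)^{-1}$. Let $P_j$ project onto the eigenvectors of the $j$ smallest eigenvalues of $S_l-x_ix_i^T$. These projectors depend on neither $x_i$ nor $\eta$. By Eq. 5, with high probability $\big||P_jx_i|^2-j\big|\le j/4+\omega/8$ for all $i,j$.

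The matrix $A_i$ is a combination of the $P_j$ with nonnegative weights of sum at most one. By interlacing, $\phi\le\operatorname{tr}A_i\le\phi+1$. Thus $\phi/2\le x_i^TA_ix_i\le2\phi$, and every $\Lambda_{ii}$ is within a factor two of $\eta/(\eta+\phi)$. Both claims follow from $\operatorname{tr}\Lambda=l-D+\phi$. ∎

The next proof follows a potential under rank-one updates, an idea used in [14].

**Lemma 2** *If $m=l-D\ge\omega^2$, then $\|S_l^{-1}\|\prec l/m^2$.*

*Proof* Put $\Phi=m/(c_1\log D)\ge\omega$, $\eta=\Phi m/(4l)\le\Phi$ and $A_j=\eta(S_j+\eta)^{-1}$. By Lemma 1, with high probability $\operatorname{tr}A_j\le\Phi$ at $j=l-\lfloor m/2\rfloor$, and hence for all later $j$. We condition on this event. With $x=x_{j+1}$,

$$A_{j+1}=A_j-\frac{A_jxx^TA_j}{\eta+x^TA_jx}.$$

If $0\le A'\le A$ and $p\ge2$, Jensen's inequality in an eigenbasis of $A'$ gives $\operatorname{tr}(A^{p-1}A')\ge\operatorname{tr}A'^p$. Therefore

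$$\operatorname{tr}A_j^p-\operatorname{tr}A_{j+1}^p\ge\frac{x^TA_j^{p+1}x}{\eta+x^TA_jx}.$$

The denominator is at most $3\Phi$ with high probability. By Eq. 5 and the Cauchy–Schwarz inequality, the conditional mean of the right side is at least $\operatorname{tr}A_j^{p+1}/(4\Phi)$. Since $t^{p+1}\ge t^p/4-4^{-p}t$ for $t\ge0$,

$$\mathrm E\operatorname{tr}A_{j+1}^p\le\Big(1-\frac1{16\Phi}\Big)\mathrm E\operatorname{tr}A_j^p+4^{-p-1}.$$

Thus $\mathrm E\operatorname{tr}A_l^p\le\Phi e^{-m/(40\Phi)}+4^{1-p}\Phi$. An eigenvalue of $S_l$ below $\eta$ forces $\operatorname{tr}A_l^p>2^{-p}$. Take $p=c\log D$, then $c_1$ large, and apply Markov's inequality. ∎

We next project the members out one by one. Fix $q$ with $\omega\le q<D$, and put $P_D=I$. Given the projector $P_j$ of rank $j>q$ and the next member $x$, let $\zeta=P_jx/|P_jx|$ if $|P_jx|^2\ge j/2$. Otherwise draw $\zeta$ uniformly from the unit sphere of the range of $P_j$. Put $P_{j-1}=P_j-\zeta\zeta^T$, and finally write $P_q=U^TU$, where $U$ is $q\times D$.

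With high probability the first case always occurs. Then $x_1,\dots,x_{D-q}$ form a basis of $\ker U$.

**Lemma 3** *For every fixed symmetric $A$,*

$$\mathrm E\Big\|UAU^T-\frac{\operatorname{tr}A}{D}I\Big\|_F^2\lesssim\frac{q^2\|A\|_F^2}{D^2},\qquad \mathrm E\Big(\frac{\operatorname{tr}UAU^T}{q}-\frac{\operatorname{tr}A}{D}\Big)^2\lesssim\frac{L^2\|A\|_F^2}{D^2q}.$$

*In particular, $\mathrm E|Ua|^2\lesssim q|a|^2/D$ for every vector $a$.*

*Proof* Work in the range of $P_j$, conditionally on the past, and let $z=P_jx$. We have

$$\Big|\frac{1_{\{|z|^2\ge j/2\}}}{|z|^2}-\frac1j\Big|\le\frac{2\big||z|^2-j\big|}{j^2}.$$

For traceless symmetric $B$, Eq. 5 therefore gives

$$|\mathrm E\,\zeta^TB\zeta|\le8L\|B\|_F\,j^{-3/2},\qquad \mathrm E(\zeta^TB\zeta)^2\le18L\|B\|_F^2\,j^{-2}. \tag{6}$$

Write $P_jAP_j=\alpha_jP_j+B_j$ with $B_j$ traceless. Then

$$\alpha_{j-1}=\alpha_j-\frac{\zeta^TB_j\zeta}{j-1},\qquad \|B_{j-1}\|_F^2\le\|B_j\|_F^2-2\zeta^TB_j^2\zeta+(\zeta^TB_j\zeta)^2 .$$

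Apply Eq. 6 to $B_j$ and to the traceless part of $B_j^2$. This gives

$$\mathrm E\|B_{j-1}\|_F^2\le\big(1-2/j+34Lj^{-3/2}\big)\,\mathrm E\|B_j\|_F^2 .$$

Since $q\ge L^2$, it follows that $\mathrm E\|B_j\|_F^2\lesssim(j/D)^2\|A\|_F^2$.

Split the increments of $\alpha_j$ into conditional means and martingale differences. By Eq. 6 their $L^2$ norms are at most $cL\|A\|_FD^{-1}j^{-3/2}$ and $c\sqrt L\|A\|_FD^{-1}j^{-1}$, respectively. Summing the former, and the squares of the latter, proves the second estimate. The first follows from it and the bound on $B_q$. The last claim is the case $A=aa^T$. ∎

**Lemma 4** *Let $x$ be independent of $U$. The expected 1-Wasserstein distance between the conditional law of $Ux$ given $U$ and $\mathcal N(0,I_q)$ is at most $c\sqrt L\,q^{3/2}D^{-1/6}$.*

*Proof* We use a Stein kernel, constructed as in [4]. Put $\bar x=x-\mu$. For each coordinate, $|\mathrm E\,\bar x_jf(x)|\le\sqrt L\|\nabla f\|_2$. By the Riesz theorem there is a matrix function $\Theta(x)$ with

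$$\mathrm E\,\bar xf(x)=\mathrm E\,\Theta\nabla f(x),\qquad \mathrm E\|\Theta\|_F^2\le LD .$$

Let $t=\operatorname{tr}\Theta/D$ and $w=Ux$. Let $f$ be a function on $\mathbb R^q$ whose first three derivatives have operator norm at most one. Given $U$,

$$\mathrm E[w^T\nabla f-\Delta f]=(U\mu)^T\mathrm E\nabla f+\mathrm E\operatorname{tr}\big[(U\Theta U^T-tI)\nabla^2f\big]+\mathrm E[(t-1)\Delta f]. \tag{7}$$

Only the symmetric part of $\Theta$ enters the second term. For the third, apply the defining identity to the functions $\bar x_j\Delta f(Ux)$ and sum over $j$:

$$\mathrm E[(t-1)\Delta f]=\mathrm E\big[(|\bar x|^2/D-1)\Delta f\big]-D^{-1}\mathrm E\big[(U\Theta^T\bar x)^T\nabla\Delta f\big].$$

Use $\|\nabla^2f\|_F\le\sqrt q$ and $|\Delta f|,|\nabla\Delta f|\le q$, and then average over $U$ with Lemma 3. Since $\mathrm E\big||\bar x|^2-D\big|\lesssim\sqrt{LD}$ and $\mathrm E|\Theta^T\bar x|\le\sqrt L\,D$, the expected supremum over $f$ of Eq. 7 is at most $cq^{3/2}\sqrt{L/D}$.

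Let $h$ be 1-Lipschitz and $h_a=\mathrm Eh(\cdot+a\xi)$ with $a\le1$. Then $|h-h_a|\le a\sqrt q$, and the first three derivatives of $h_a$ are at most $2a^{-2}$. The Ornstein–Uhlenbeck semigroup gives a solution of $w^T\nabla f-\Delta f=h_a-\mathrm Eh_a(\xi)$ with the same derivative bounds. The expected distance is thus at most $2a\sqrt q+ca^{-2}q^{3/2}\sqrt{L/D}$. Take $a=D^{-1/6}$. ∎

## 3 Distribution of the sampling error

We compare real random variables in the distance

$$d(T,T')=\sup\big\{|\mathrm Ef(T)-\mathrm Ef(T')|:\ |f|,|f'|,|f''|,|f'''|\le1\big\},$$

which metrizes convergence in distribution.

Fix $u$ with $u^TC_{2,2}u=1$, and put

$$x=(1,y,u^Tr)\in\mathbb R^D,\qquad D=N_d+2,\qquad n=N_e .$$

Section 2 applies to $x$. Its mean $\mu$ is the first coordinate vector. Let $e$ be the last coordinate vector and $v=(0,\hat\delta,0)$, so that $\mu,v,e$ are orthonormal.

The gain $\tilde K$ is the slope of a least squares fit with intercept. Hence, in an orthonormal basis containing $\mu,v,e$, the number $u^T\mathcal E$ is the coefficient of $v^Tx$ when $e^Tx$ is regressed on the other coordinates.

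Define

$$\kappa=\mathrm E(v^Tx)^2(e^Tx)^2-1,\qquad \tau=\mathrm E(v^Tx)(e^Tx)|y|^2,\qquad \sigma^2=1+\frac{\nu\kappa}{n},\qquad \beta=-\frac{\sqrt\nu\,\tau}{n}.$$

We have to compare $T=\sqrt\nu\,u^T\mathcal E$ with $T^\circ=\sqrt\nu\,u^T\mathcal E^\circ$, which has the law of $(\beta+\sigma\xi)\sqrt\nu/\chi_\nu$.

Both $\kappa$ and $\tau$ are covariances of quadratic forms, so Eq. 5 gives $-1\le\kappa\le4L$ and $|\tau|\le4L\sqrt{N_d}$. Let $t_\nu$ be a Student variable. Since $\mathrm E(\sqrt\nu/\chi_\nu)^{1/2}$ is bounded for $\nu\ge1$,

$$d(T^\circ,t_\nu)\lesssim\big(|\beta|+|\sigma^2-1|\big)^{1/2}\lesssim\sqrt L\,(\nu/n)^{1/4}. \tag{8}$$

### 3.1 Ensemble size close to the number of measurements

Let $\nu\le\nu_0=D^{1/1500}$, and assume $\nu_0\ge\omega^2$. Put $V=(v,e)$ and $X=X_n$. Let $X_\perp$ consist of the $D-2$ rows of $X$ orthogonal to $V$, and let $\Pi$ project onto $\ker X_\perp$. Eliminating the other regressors gives

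$$u^T\mathcal E=W_{12}/W_{11},\qquad W=V^TX\Pi X^TV,$$

whenever $X_\perp$ has full row rank and $W_{11}>0$. We show that $W$ is close to a Wishart matrix. In this subsection, *likely* means outside an event of probability $c\nu_0^{-1/2}$.

Let $s=\lceil\nu_0^{30}\rceil$ and $q=s-\nu+2$. Split $X=(X',X'')$, where $X''$ holds the last $s$ members. Then $X'$ has $D-q$ columns, and we build $U$ from them as in Section 2.

By Lemma 4, $\Gamma=UX''$ can be coupled with a standard Gaussian matrix $\Gamma^\circ$, independent of $U$, so that $\mathrm E\|\Gamma-\Gamma^\circ\|\lesssim\sqrt L\,s^{5/2}D^{-1/6}$. It is thus likely that $\|\Gamma-\Gamma^\circ\|\le s^{-5}$. By the second estimate of Lemma 3, it is likely that

$$UV=\sqrt{q/D}\,FJ,\qquad F^TF=I_2,\qquad J=J^T,\qquad \|J-I\|\le s^{-1/4}.$$

Complete $F$ to an orthogonal matrix $(F,F_\perp)$ depending only on $U$. Put $\Gamma_1=F^T\Gamma$ and $\Gamma_2=F_\perp^T\Gamma$, and let $\Pi_2$ project onto $\ker\Gamma_2$. Define $\Gamma_1^\circ,\Gamma_2^\circ,\Pi_2^\circ$ in the same way. As $\Gamma_2^\circ$ is $(s-\nu)\times s$,

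$$W^\circ=\Gamma_1^\circ\Pi_2^\circ\Gamma_1^{\circ T}\sim W_2(\nu,I).$$

A square Gaussian matrix of order at most $s$ has least singular value below $t$ with probability at most $c\sqrt s\,t$ [13]. So it is likely that all singular values of $\Gamma_2^\circ$ exceed $s^{-2}$ and that $\|\Gamma_1^\circ\|\le s$. Then $\Gamma_2$ has full row rank, $\|\Pi_2-\Pi_2^\circ\|\lesssim s^{-3}$, and

$$\|\Gamma_1\Pi_2\Gamma_1^T-W^\circ\|\lesssim1/s. \tag{9}$$

A vector $a=(a',a'')$ lies in $\ker X_\perp$ exactly when $Xa=Vw$ for some $w$. When the columns of $X'$ form a basis of $\ker U$, this equation has a solution $a'$, necessarily unique, exactly when $\Gamma a''=UVw$. That is,

$$\Gamma_2a''=0,\qquad w=\sqrt{D/q}\,J^{-1}\Gamma_1a''. \tag{10}$$

Thus $a\mapsto a''$ maps $\ker X_\perp$ bijectively onto $\ker\Gamma_2$. In particular, it is likely that $X_\perp$ has full row rank.

It remains to compare $|a|$ with $|a''|$. If $X_\perp$ has full row rank, we may apply Lemma 1 to it with $\phi(\eta)=\omega$. Since $\Pi\le\Lambda(\eta)$, this gives $\max_i\Pi_{ii}\le4(\nu+\omega)/n$. Both properties are symmetric in the members.

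Let $\pi_i^T$ be the rows of an $n\times\nu$ matrix whose columns form an orthonormal basis of $\ker X_\perp$. By exchangeability, the last $s$ indices may be treated as a uniform sample, and

$$\mathrm E\Big\|\frac ns\sum_{i>n-s}\pi_i\pi_i^T-I\Big\|_F^2\le\frac ns\sum_i|\pi_i|^4\le\frac{4\nu(\nu+\omega)}{s},$$

the mean being over the sample. It is therefore likely that $\big|(n/s)|a''|^2-|a|^2\big|\le s^{-1/4}|a|^2$ on $\ker X_\perp$.

For $z\in\mathbb R^2$, the number $z^TWz$ is the maximum of $(z^Tw)^2/|a|^2$ over this kernel. Also $sD/(nq)=1+O(\nu/s)$. Equations 9 and 10 now give

$$\|W-W^\circ\|\lesssim s^{-1/4}(1+\|W^\circ\|).$$

It is likely that $\|W^\circ\|\le\nu_0^2$ and $W_{11}^\circ\ge1/\nu_0$. Then $T$ differs by at most $c/\nu_0$ from $\sqrt\nu\,W_{12}^\circ/W_{11}^\circ\sim t_\nu$. Together with Eq. 8, this proves

$$d(T,T^\circ)\lesssim\nu_0^{-1/2}. \tag{11}$$

### 3.2 Larger ensembles

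Put $m_0=\min(\nu,N_d)$ and $\lambda=m_0^{-1/4}$, and assume that $m_0$ exceeds a large power of $\omega$. Until the last step we also assume $n\le D^{10}$. We enlarge the ensemble to $l_*=D^{30}$ members. For $n\le l\le l_*$, put

$$m=l-D,\qquad \rho=\frac lm,\qquad k=\frac D\rho,\qquad \alpha=\frac{\sqrt k}{m},\qquad R=R_l=mS_l^{-1}.$$

Here $m_0\lesssim k\le m$ and $\alpha\le m^{-1/2}$, and $\rho$ decreases with $l$. By Eq. 5 and the moment inequality for independent sums, each entry of $S_{l_*}/l_*-I$ is $O_\prec(l_*^{-1/2})$. Hence $\|R_{l_*}-I\|_F\prec D^{-14}$.

Let $\mathcal F_l$ be generated by the unordered collection $\{x_1,\dots,x_l\}$ and by the later members. Given $\mathcal F_l$, the member $x_l$ is uniform among the first $l$. Conditional means are therefore averages over $i\le l$, which we denote by $\operatorname{av}_i$.

We use Freedman's inequality [8]. A martingale with increments at most $B$ and total conditional variance at most $V_0$ moves by more than $t$ with probability at most $2\exp(-t^2/(2V_0+2Bt))$. Our bounds at level $l$ hold on $\mathcal F_l$-measurable events of high probability. We set the increment to zero off these events, which preserves the martingale property.

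*Step 1: removing one member.* Put $G=S_l^{-1}$, $G_i=(S_l-x_ix_i^T)^{-1}$ and $h_i=1/(1+x_i^TG_ix_i)$. Then $Gx_i=h_iG_ix_i$ and $\operatorname{av}_ih_i=1/\rho$. Define

$$Y_i=\sqrt{lm}\,Gx_i,\qquad 1+\gamma_i=\frac{m-1}{lh_i}.$$

The rank-one update formula gives

$$R_{l-1}=R+\frac{(1+\gamma_l)Y_lY_l^T-R}{m},\qquad \operatorname{av}_iY_iY_i^T=R. \tag{12}$$

By Lemma 2, $\|G_i\|\prec\rho/m$. By interlacing, $0\le\operatorname{tr}G_i^j-\operatorname{tr}G^j\le\|G_i\|^j$ for $j=1,2$. Equation 5 gives

$$1/h_i=1+\operatorname{tr}G+O_\prec\big(\rho/m+(\rho\operatorname{tr}G/m)^{1/2}\big).$$

The same expansion holds for $\rho=1+D/m$, which lies between the least and the greatest $1/h_i$. Since $\rho\le D$, this forces $\operatorname{tr}G\prec D/m$. Thus

$$\|R\|\prec\rho,\qquad \|R\|_F\prec\sqrt{\rho D},\qquad \operatorname{tr}R-D\prec\sqrt{\rho D},\qquad \gamma_i\prec\alpha. \tag{13}$$

In the same way, $|Y_i|^2=lmh_i^2\,x_i^TG_i^2x_i=\operatorname{tr}R^2/\rho+O_\prec(\sqrt{\rho D})$. The average of the left side is $\operatorname{tr}R$, so

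$$|Y_i|^2=D\big(1+O_\prec(\lambda)\big). \tag{14}$$

*Step 2: fixed directions.* For a fixed unit vector $w$,

$$(w^TY_i)^2\prec lmh_i^2|G_iw|^2\prec m\,w^TG_iw=w^TRw+\frac{(w^TY_i)^2}{lh_i}.$$

Since $lh_i\ge m/2$, the last term can be absorbed, and $(w^TY_i)^2\prec w^TRw$. By Eq. 12,

$$\log\frac{w^TR_{l-1}w}{w^TRw}=\frac1m\Big(\frac{(w^TY_l)^2}{w^TRw}-1\Big)+O_\prec(m^{-3/2}).$$

The first term is a martingale difference of size $O_\prec(1/m)$. Summing down from $l_*$ and polarizing, we obtain, for fixed unit vectors $w,w'$,

$$w^TRw'=w^Tw'+O_\prec(\lambda),\qquad w^TY_i\prec1. \tag{15}$$

*Step 3: moments against a new member.* Let $\langle\cdot\rangle$ be the mean over an independent member $x$, and put

$$p_v=v^TRx,\qquad p_e=e^TRx,\qquad p_*=x^TRx-\operatorname{tr}R .$$

We claim that, for $w,w'\in\{v,e\}$,

$$\begin{aligned}\langle p_wp_{w'}\rangle&=\rho\,w^Tw'+O_\prec(\lambda\rho),\\ \langle p_v^2p_e^2\rangle&=\rho^2+\kappa+O_\prec(\lambda\rho^2),\\ \langle p_vp_ep_*\rangle&=\tau+O_\prec(\lambda\rho^{3/2}D^{1/2}).\end{aligned} \tag{16}$$

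These relations hold at $l_*$, because $\mathrm E(v^Tx)(e^Tx)(|x|^2-D)=\tau+O_\prec(1)$.

Let $\Psi=\langle\prod_jp_j\rangle$ be one of the left sides. Assign the scales $a_v=a_e=\sqrt\rho$ and $a_*=\sqrt{\rho D}$, and let $a$ be the product of the scales of the factors of $\Psi$. Removing member $i$ changes $p_j$ by $((1+\gamma_i)z_{ji}-p_j)/m$, where

$$z_{wi}=(w^TY_i)(Y_i^Tx),\qquad z_{*i}=(Y_i^Tx)^2-|Y_i|^2,\qquad \operatorname{av}_iz_{ji}=p_j .$$

By Eqs. 5 and 13–15, the $L^8$ norms in $x$ of $p_j$, of $z_{ji}$ and of the change are $O_\prec(a_j)$, $O_\prec(a_j\sqrt k)$ and $O_\prec(a_j\alpha)$, respectively. We expand the change of $\Psi$ by the number of changed factors, writing $\psi$ for the product of the unchanged ones. Terms with three or more changed factors are $O_\prec(a\alpha^3)=O_\prec(am^{-3/2})$.

For one changed factor, we show that $\operatorname{av}_i|\langle z_{ji}\psi\rangle|\prec a$.

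- If $j=w$, then $\langle z_{wi}\psi\rangle=(w^TY_i)(Y_i^Tg)$ with $g=\langle x\psi\rangle$ and $|g|\le\|\psi\|_2$. Moreover, $\operatorname{av}_i(Y_i^Tg)^2=g^TRg\prec\rho|g|^2$.
- If $j=*$, then $\langle z_{*i}\psi\rangle=Y_i^TAY_i$ with $A=\langle(xx^T-I)\psi\rangle$. By Eq. 5 and duality, $\|A\|_F\le2\sqrt L\|\psi\|_2$. Moreover, $\operatorname{av}_i|Y_i^TAY_i|\le\operatorname{tr}(|A|R)\le\|A\|_F\|R\|_F$.

Also $\max_i|\langle z_{ji}\psi\rangle|\prec a\sqrt k$. Since only the part containing $\gamma_i$ has nonzero average, such a term has conditional mean $O_\prec(a\alpha/m)$ and conditional variance $O_\prec(a^2\sqrt k/m^2)$.

A term with two changed factors is $O_\prec(a/m)$. Its conditional mean is

$$m^{-2}\langle B_{jj'}\psi\rangle+O_\prec(am^{-3/2}),\qquad B_{jj'}=\operatorname{av}_iz_{ji}z_{j'i}.$$

The point is that $B_{jj'}$ is almost constant in $x$. Indeed, $z_{ji}z_{j'i}=f_i(Y_i^Tx)$ for a polynomial $f_i$ with $\|f_i'(Y_i^Tx)\|_2\prec a_ja_{j'}k/\sqrt D$. By the second identity in Eq. 12,

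$$|\nabla B_{jj'}|^2=|\operatorname{av}_if_i'Y_i|^2\le\|R\|\operatorname{av}_if_i'^2 .$$

The Poincaré inequality gives $\operatorname{Var}_xB_{jj'}\prec(a_ja_{j'})^2k$. We may therefore replace $\langle B_{jj'}\psi\rangle$ by $\langle B_{jj'}\rangle\langle\psi\rangle$ within the same error.

Altogether, the increment of $\Psi$ is $O_\prec(am^{-1/2})$, its conditional variance is $O_\prec(a^2m^{-3/2})$, and its conditional mean is

$$m^{-2}\sum_{\text{pairs}}\langle B_{jj'}\rangle\langle\psi\rangle+O_\prec(am^{-3/2}). \tag{17}$$

As $a$ decreases with $l$, the martingale parts and the remainders from $l_*$ down to $l$ sum to $O_\prec(a\lambda)$.

By Eqs. 14 and 15, $\langle B_{ww'}\rangle=D(w^Tw'+O_\prec(\lambda))$. Also $\rho_{l-1}-\rho_l=D/(m(m-1))$. Summing Eq. 17 proves the first line of Eq. 16. For the second line, the main term of Eq. 17 is then $2\rho Dm^{-2}(1+O_\prec(\lambda))$, which matches the increment of $\rho^2$.

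For the third line, each $\psi$ is a single factor. We have $\langle p_*\rangle=0$, $\langle p_w\rangle=w^TR\mu\prec\lambda$ and $\langle B_{w*}\rangle\prec D^{3/2}$. The main terms therefore sum to $O_\prec(\lambda\rho D^{1/2})$. This proves Eq. 16.

*Step 4: Gaussian increments.* Let $n<l\le l_*$, $Q_l=v^TR_le$ and $Z=(v^TY_l)(e^TY_l)$. By Eq. 12,

$$Q_{l-1}-Q_l=\frac{(1+\gamma_l)Z-Q_l}{m}\prec\frac1m,\qquad \mathrm E(Z\,|\,\mathcal F_l)=Q_l\prec\lambda .$$

Let $g$ satisfy $|g^{(j)}|\le\nu^{j/2}$ for $0\le j\le3$. Since $\nu\lesssim m$, Taylor's formula gives

$$\mathrm Eg(Q_{l-1})-\mathrm Eg(Q_l)=\frac{\mathrm E\,g'(Q_l)\gamma_lZ}{m}+\frac{\mathrm E\,g''(Q_l)Z^2}{2m^2}+O_\prec(\lambda\sqrt\nu\,m^{-3/2}). \tag{18}$$

The means on the right are taken over an $\mathcal F_l$-measurable event of high probability on which our bounds hold.

Now build $p_v,p_e,p_*$ from $R_{l-1}$ and evaluate them at $x=x_l$. The definitions give

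$$Z=\frac{p_vp_e}{\rho(1+\gamma_l)^2},\qquad l\gamma_l=p_*+\operatorname{tr}R_{l-1}-D-1 .$$

Within the error of Eq. 18, we may drop the factor $(1+\gamma_l)^{-2}$ and evaluate $g',g''$ at $Q_{l-1}$. The integrands are then polynomials in $x_l$, which is independent of $R_{l-1}$. The excluded values of $x_l$ can be restored at negligible cost, by Eq. 5 and the Cauchy–Schwarz inequality. Integrating over $x_l$ with Eqs. 13 and 16 replaces

$$\gamma_lZ\quad\text{by}\quad\frac{\tau}{l\rho}+O_\prec(\lambda\alpha),\qquad\quad Z^2\quad\text{by}\quad1+\frac\kappa{\rho^2}+O_\prec(\lambda).$$

Let $\xi_l\sim\mathcal N(\tau/l^2,\ 1/m^2+\kappa/l^2)$ be independent of each other and of the ensemble. The variances are positive because $\kappa\ge-1$. Since $m\rho=l$, a second Taylor expansion gives

$$\mathrm Eg(Q_{l-1})=\mathrm Eg(Q_l+\xi_l)+O_\prec(\lambda\sqrt\nu\,m^{-3/2}).$$

For a test function $f$, apply this conditionally to $g(t)=f\big(\sqrt\nu(t+\sum_{n<j<l}\xi_j)\big)$, and sum over $l$. The errors sum to $O_\prec(\lambda)$, and $\sqrt\nu\,Q_{l_*}$ is negligible. The Gaussian variable $\sqrt\nu\sum_l\xi_l$ has mean $-\beta+O_\prec(1/\nu)$ and variance $\sigma^2+O_\prec(1/\nu)$. Hence $d(-\sqrt\nu\,Q_n,\ \beta+\sigma\xi)\prec\lambda$.

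Block inversion gives $u^T\mathcal E=-Q_n/(e^TR_ne)$, and the denominator is $1+O_\prec(\lambda)$ by Eq. 15. Finally, $\mathrm E|\sqrt\nu/\chi_\nu-1|\lesssim\nu^{-1/2}$. We conclude that

$$d(T,T^\circ)\prec\lambda. \tag{19}$$

*Step 5: $n>D^{10}$.* Put $\Omega=S_n/n-I$, so that $\mathrm E\|\Omega\|_F^2\le\mathrm E|x|^4/n\le5LD^2/n$. When $\|\Omega\|\le1/2$, block inversion gives $u^T\mathcal E=v^T\Omega e+O(\|\Omega\|^2)$. By Lindeberg's method for independent sums, $\sqrt n\,v^T\Omega e$ is within distance $cL^3/\sqrt n$ of $\mathcal N(0,1+\kappa)$. Since $\beta$, $\sigma^2-1-\kappa$ and $1-\nu/n$ are $O(L\sqrt{D/n})$, Eq. 19 holds here too.

The lower bounds assumed on $\nu_0$ and $m_0$ cost nothing, since otherwise the estimate below is trivial. Combining Eqs. 11 and 19, we obtain the main result.

**Theorem 1** *Let the ensemble consist of independent draws from a forecast satisfying (P). Let $N_e>N_d\ge2$, and put*

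$$\varepsilon=c(L\log N_d)^c\,\nu_*^{-1/4},\qquad \nu_*=\min\big\{N_d,\ \max\{\nu,\ N_d^{1/1500}\}\big\},$$

*where $c$ is an absolute constant. For every $\delta$ with $\delta^TC_H^{-1}\delta=1$ and every $u$ with $u^TC_{2,2}u=1$,*

$$d\big(\sqrt\nu\,u^T\mathcal E,\ \sqrt\nu\,u^T\mathcal E^\circ\big)\le\varepsilon ,$$

*where $\mathcal E^\circ$ is given by Eqs. 3 and 4.*

### 3.3 Distribution of the Euclidean norm

Theorem 1 is uniform in $u$, which lets us pass to the norm in any dimension. Let $g$ be an independent standard normal vector. For $t\ge0$,

$$\exp(-t|\mathcal E|^2/2)=\mathrm E_g\cos(\sqrt t\,g^T\mathcal E),$$

and likewise for $\mathcal E^\circ$. If $g^TC_{2,2}g=0$, then $g^T\mathcal E=g^T\mathcal E^\circ=0$ almost surely. Otherwise, Theorem 1 with $u=g/(g^TC_{2,2}g)^{1/2}$ bounds the difference of the two mean cosines by $\varepsilon(1+t\,g^TC_{2,2}g/\nu)^{3/2}$. Averaging over $g$ gives Eq. 20 below.

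Assume $C_{2,2}\ne0$, and let $\vartheta^2=(\operatorname{tr}C_{2,2}+\operatorname{tr}C_\delta+|b_\delta|^2)/\nu$. The variables $|\mathcal E^\circ|/\vartheta$ form a tight family. Along any subsequence on which they converge and $\varepsilon\to0$, Eq. 20 and the continuity theorem for Laplace transforms show that $|\mathcal E|/\vartheta$ has the same limit. We have proved the following.

**Theorem 2** *Under the assumptions of Theorem 1, for every $M$ and every $t\ge0$,*

$$\big|\mathrm Ee^{-t|\mathcal E|^2/2}-\mathrm Ee^{-t|\mathcal E^\circ|^2/2}\big|\lesssim\varepsilon\,\big(1+t\operatorname{tr}C_{2,2}/\nu\big)^{3/2}. \tag{20}$$

*Along every sequence of problems with $C_{2,2}\neq0$ and $\varepsilon\to0$, we have $d(|\mathcal E|/\vartheta,\ |\mathcal E^\circ|/\vartheta)\to0$.*

The approximating distribution is

$$P(|\mathcal E^\circ|^2<t)=\int_0^\infty p_{\chi_\nu^2}(z)\,P\big(|b_\delta+C_\delta^{1/2}\xi|^2<tz\big)\,dz .$$

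It has the form found in [10], with a noncentral generalized $\chi^2$ distribution in place of the central one.

It remains to see when the Gaussian formula suffices. Equation 8 gives one case. For the other, let the innovation be an independent draw of $H(\theta-\theta^f)$, as it is when the true state comes from the forecast distribution. After normalization, $\hat\delta=y'/|y'|$ for an independent copy $y'$ of $y$. If $y'=0$, take any unit vector.

By Eq. 5 and duality, $\kappa=\hat\delta^TA\hat\delta$ with $\|A\|_F\le4L$, and $\tau=\hat\delta^Ta$ with $|a|\le4L\sqrt{N_d}$. Here $A$ and $a$ do not depend on $\delta$. The event $|y'|^2<N_d/2$ has probability at most $16L/N_d$. On its complement, the mean of $|\kappa|$ is at most $2\operatorname{tr}|A|/N_d\le8L/\sqrt{N_d}$, and the mean of $|\tau|$ is at most $6L$. Inserting these bounds into the first inequality of Eq. 8, and repeating the average over $g$, gives the following.

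**Corollary 1** *The estimate of Theorem 1 and Eq. 20 hold with the Gaussian-theory vector $\mathcal E^G$ in place of $\mathcal E^\circ$ in two situations.*

1. *For every $\delta$, if $c\sqrt L\,(1-N_d/N_e)^{1/4}$ is added to $\varepsilon$.*
2. *For every $N_e>N_d$, if the left sides are averaged over innovations drawn from the forecast and $cLN_d^{-1/4}$ is added to $\varepsilon$.*

By Markov's inequality, the second statement shows that the Gaussian formula is accurate for most individual innovations.

## 4 Examples

### 4.1 Example 1

Let the forecast be log-concave, for instance a Gaussian field truncated to physical bounds. Then $(y,u^Tr)$ is isotropic and log-concave in dimension $N_d+1$. Klartag [9] proved that such a vector has Poincaré constant at most $c\log(N_d+1)$. Hence $\varepsilon\to0$ as $N_d\to\infty$, uniformly over all such forecasts, all measurement layouts with $C_H>0$, and all $N_e>N_d$.

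### 4.2 Example 2

Let the parameters have a Gaussian prior, and let Gaussian measurement errors be added to the predictions of a $C^1$ forward model $g$. In units in which the prior and the errors are standard, $\theta=(g(\xi)+\zeta,\ \xi)$. The gain then uses the sample covariance of the perturbed predictions. Put

$$\ell=\sup_\xi\|\nabla g(\xi)-\mathrm E\nabla g\| .$$

Consider $f=a^T\xi+b^T(g(\xi)+\zeta)$ as a function of $(\xi,\zeta)$. Then $|\nabla f-\mathrm E\nabla f|\le\ell|b|\le\ell|\mathrm E\nabla f|$. Projection onto linear functions gives $|\mathrm E\nabla f|^2\le\operatorname{Var}f$. So every linear functional of $\theta$ with unit variance is $(1+\ell)$-Lipschitz in $(\xi,\zeta)$.

The Gaussian Poincaré inequality now gives (P) with $L=(1+\ell)^2$. The linear part of the model is unrestricted, and the variation $\ell$ of its Jacobian may grow like a small power of $N_d$.

### 4.3 Example 3

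This example shows that both corrections in Eq. 4 are needed. Let $y$ be standard normal, let $y'=(y_2,\dots,y_{N_d})$, and let the single unobserved variable be

$$r=\sin(y_1)\,(\sin w-\mathrm E\sin w),\qquad w=\sqrt2\,\big(|y'|-\sqrt{N_d}\big).$$

It is centered, uncorrelated with $y$, and Lipschitz in $y$. As $N_d\to\infty$, $w$ becomes standard normal and $(\operatorname{Var}r)^{1/2}\to(1-e^{-2})/2$. Thus $L$ stays bounded.

Take $\delta=(1,0,\dots,0)$. Using $\mathrm E\,\xi\sin\xi=e^{-1/2}$, $\mathrm E\,\xi^2\sin^2\xi=(1+3e^{-2})/2$ and $\operatorname{Cov}(\sin w,|y'|^2)\sim\sqrt{2N_d}\,e^{-1/2}$, we find

$$\kappa=\frac4{e^2-1},\qquad \tau\sim\frac{\sqrt{2N_d}}{\sinh1}.$$

For $N_e=2N_d$, Theorem 1 shows that the normalized error converges to

$$\mathcal N\Big(-\frac1{\sqrt2\,\sinh1},\ \coth1\Big)\approx\mathcal N(-0.60,\ 1.31).$$

The Gaussian theory predicts $\mathcal N(0,1)$. The large-ensemble sandwich formula predicts mean zero and variance $(1+\kappa)/2\approx0.81$. Both miss the bias and understate the variance.

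## 5 Summary and outlook

We have derived the asymptotic distribution of the sampling error of one EnKF update under Assumption (P), uniformly in the innovation, the state dimension and the ensemble size $N_e>N_d$. For large $\nu$, the normalized functional $u^T\mathcal E$ is approximately

$$\mathcal N\Big(-\frac\tau{N_e},\ \frac1{N_e-N_d}+\frac\kappa{N_e}\Big).$$

Using up the degrees of freedom of the ensemble amplifies the Gaussian part of the error, but not the two non-Gaussian terms. Within this class of forecasts, the distribution of [10] describes the typical innovation. For exceptional innovations, Eq. 4 gives the correction.

The error is measured against the infinite-ensemble gain, which for a non-Gaussian forecast need not give the posterior mean. As in [10], we have left out the error in the forecast mean. The exponents have not been optimized, and the bounds are not meant as numerical certificates at moderate $N_d$. We have not treated gains that use the exact measurement error covariance, localization, or repeated updates, after which the members are no longer independent.
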